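# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DECONFOUNDED-DEBIASED DISTRIBUTED ESTIMATION, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li, Huang, Qin and Zhu (2026) estimate a sparse regression vector from confounded multi-site data by spectral deconfounding, debiasing, majority voting and inverse-variance weighting. Their main theorem asserts that the resulting estimator is asymptotically normal. We show that the theorem is false as stated, so it cannot be proved at its printed strength, and we give a short, self-contained proof of a corrected version. The correction fixes a normalization and adds five conditions. For each condition, a counterexample satisfies all the original hypotheses and the other four. The original rate conditions are retained, except for a restriction on the sparsity, which is removed. The proof rests on one local expansion, one bound on a sum of squares, and one application of Lyapunov's theorem. It needs neither local asymptotic normality nor the size and power of the local tests.

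*Key words and phrases:* Asymptotic normality, distributed estimation, hidden confounders, majority voting, spectral transformation.

## 1. Introduction

When high-dimensional data are held at several sites, a standard strategy is to debias a lasso estimator at each site and average the results (Lee et al., 2017; Battey et al., 2018). Communication is reduced if the sites first vote on the predictors to be kept (Chen and Xie, 2014). Voting with debiased statistics is studied by Barghi et al. (2021), Fonseca and Nadler (2023) and Chang et al. (2026), in models without hidden confounders.

At a single site, Ćevid et al. (2020) handle pervasive hidden confounding by trimming the leading singular values of the design. Guo et al. (2022), Sun et al. (2024) and Li et al. (2025) add debiasing steps. Li et al. (2026), henceforth LHQZ, join the two lines of work. Their main result, Theorem 3, is the asymptotic normality of a distributed estimator. They reach it through a local central limit theorem, the size and power of the local tests, selection consistency, and a separate proposition on the local covariance matrices.

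That theorem does not hold as stated. For example, its hypotheses force the number of sites to be $o(\log p)$, where $p$ is the number of predictors. So few votes at a fixed significance level need not eliminate the null predictors, and the estimator can even fail to exist. We therefore prove a corrected theorem, and show that none of the added conditions can be deleted.

Three changes shorten the argument.

1. We express the confounders through the pseudo-inverse of the loading matrix, in place of the best linear predictor. The population covariance of the predictors is never inverted. The same device bounds the local covariance matrices from below, without the sparsity restriction that LHQZ impose for this purpose.
2. One bound on the sum of squared local errors settles both sides of the vote. It replaces the local central limit theorem and the size and power calculations.
3. The central limit theorem is used only once, with the sites as summands.

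This comparison refers to the route described in the main text of LHQZ and to the decomposition that opens their supplement. We have not checked the rest of that supplement, and we use none of their results.

Several ingredients are known. The pseudo-inverse substitution is familiar from latent factor regression (Bing et al., 2021). Our lasso calculation follows Bickel et al. (2009) and Ćevid et al. (2020). The variance bound adapts a Cauchy–Schwarz argument of Javanmard and Montanari (2014), and the rank bound in Lemma 2 is folklore (see Alon, 2009). We include proofs of these steps.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results, Section 5 describes the counterexamples, and Section 6 concludes. All proofs follow in the Supplementary Materials.

## 2. Model and notation

### 2.1 Notation

Put $[p]=\{1,\dots,p\}$ and $L=\log p$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|A\|_{\max}$ for the largest absolute entry of $A$, and $\lambda_i(A)$ for its $i$th largest singular value. Subscripts select entries, rows or columns, and $x_{-B}$ omits the coordinates in $B$. The standard basis vectors are $e_j$, and $\preceq$ is the semidefinite order.

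The sub-Gaussian norm is $\|Z\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}(\mathsf E|Z|^r)^{1/r}$, maximized over unit directions for a random vector. We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants and limits are uniform over sites. "With high probability" means with probability tending to one.

### 2.2 Model description

There are $K$ independent sites. Site $k$ holds $n_k<p$ i.i.d. observations from

$$
Y^{(k)}=X^{(k)}\beta+H^{(k)}\phi^{(k)}+\xi^{(k)},\qquad X^{(k)}=H^{(k)}\Psi^{(k)}+E^{(k)},
$$

where $\Psi^{(k)}\in\mathbb R^{q_k\times p}$. The hidden confounders $H^{(k)}$ and the errors $E^{(k)}$ and $\xi^{(k)}$ are centered and mutually independent. The rows of $H^{(k)}$ have identity covariance, and the entries of $\xi^{(k)}$ have variance $\sigma_k^2$.

Let $\mathcal A$ be the support of $\beta$, and put $s=|\mathcal A|\ge1$, $N=\sum_kn_k$ and $\psi_k=\lambda_{q_k}(\Psi^{(k)})$. Limits are taken along a sequence of models with $\min_kn_k\to\infty$.

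## 3. Deconfounded-debiased distributed estimation

### 3.1 Estimation at one site

We omit the index $k$ when discussing one site. Let $U$ contain the left singular vectors of $X$. With the convention $0/0=1$, define

$$
Q=U\,\mathrm{diag}\big(\min\{1,\lambda_{\lfloor\rho n\rfloor}(X)/\lambda_i(X)\}\big)_{i\in[n]}U^{\mathrm T},\qquad \hat\Sigma=X^{\mathrm T}Q^2X/n .
$$

The deconfounded lasso $\hat\beta^{\rm dec}$ minimizes

$$
\frac1{2n}\|Q(Y-Xx)\|^2+\lambda|x|_w,\qquad |x|_w=\sum_jw_j|x_j|,\qquad w_j=\hat\Sigma_{j,j}^{1/2}.
$$

Given a matrix $\hat\Theta$ computed from $X$, put $G=\hat\Theta X^{\mathrm T}Q^2/n$, so that $GX=\hat\Theta\hat\Sigma$. The local estimator and its two covariance matrices are

$$
\hat\beta^{(k)}=\hat\beta^{\rm dec}+G(Y-X\hat\beta^{\rm dec}),\qquad \dot\Sigma^{(k)}=\sigma_k^2GG^{\mathrm T},\qquad \tilde\Sigma^{(k)}=\hat\sigma_k^2GG^{\mathrm T},
$$

where $\hat\sigma_k$ estimates $\sigma_k$.

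### 3.2 Distributed estimation

Let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. Site $k$ votes for $j$ if $|\hat\beta_j^{(k)}|\ge z(\tilde\Sigma^{(k)}_{j,j})^{1/2}$. The set $\hat{\mathcal A}$ consists of the indices with more than $\omega$ votes, and we may take $\omega\in[0,K)$ to be an integer. The distributed estimator is

$$
\hat\beta_{\hat{\mathcal A}}=\Big\{\sum_k\big(\tilde\Sigma^{(k)}_{\hat{\mathcal A},\hat{\mathcal A}}\big)^{-1}\Big\}^{-1}\sum_k\big(\tilde\Sigma^{(k)}_{\hat{\mathcal A},\hat{\mathcal A}}\big)^{-1}\hat\beta^{(k)}_{\hat{\mathcal A}},\qquad \hat\beta_{-\hat{\mathcal A}}=0. \tag{3.1}
$$

We use the abbreviations

$$
W_k=\big(\dot\Sigma^{(k)}_{\mathcal A,\mathcal A}\big)^{-1},\qquad W=\sum_kW_k,\qquad \delta_k=\frac{\sigma_k^2}{\hat\sigma_k^2}-1,\qquad T=W^{1/2}(\hat\beta_{\mathcal A}-\beta_{\mathcal A}).
$$

## 4. Theoretical properties

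Assumptions 1–3 below are hypotheses of Theorem 3 of LHQZ. Conditions (C1)–(C5) are our additions.

### 4.1 Theoretical properties of the local estimators

**Assumption 1.** *At every site, $\|E_{i,\cdot}\|_{\psi_2}+\|\xi_i\|_{\psi_2}\lesssim1$, $\|\phi\|^2\lesssim q_k\sqrt L$, and $\max_j\|X_{i,j}\|_{\psi_2}\le M_k$ with $1\lesssim M_k\lesssim\sqrt{q_kL}$. The tuning parameters satisfy $(q_k+1)/n_k\le\rho_k<1$ and $\lambda_k\asymp\sqrt{L/n_k}$.*

**Assumption 2.** *There are constants $C_*,\tau_*>0$, a sequence $\Delta>0$, and an event $\Omega$ of high probability on which every site satisfies $\|I_p-GX\|_{\max}\le\Delta$ and*

$$
x^{\mathrm T}\hat\Sigma x\ge\tau_*\|x\|^2\quad\text{whenever }\|x_{-B}\|_1\le C_*M_k\|x_B\|_1\text{ for some }|B|\le s .
$$

**Remark 1.** These restate Assumptions 1 and 3–5 of LHQZ and their tuning conditions, with a constant absorbed into their $\Delta_{\max}$. We read them with the following conventions, which LHQZ do not spell out:

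- The bounds hold at all sites simultaneously, and $\hat\Theta$ depends only on $X$.
- The noise levels satisfy $\sigma_k\gtrsim1$.
- As usual for the lasso, $\lambda_k/\sqrt{L/n_k}$ and $C_*\sqrt{\tau_*}$ exceed suitable fixed constants.

Our counterexamples obey these conventions too.

The first added condition concerns the loadings.

**(C1)** *At every site, $\max_j\|\Psi_{\cdot,j}\|\,\|\phi\|\lesssim q_k\sqrt L$.*

Since $\|\Psi_{\cdot,j}\|^2\le\mathsf EX_{i,j}^2\le2M_k^2$, Assumption 1 already gives (C1) up to a factor $L^{1/4}$. It gives (C1) itself if $\|\phi\|^2\lesssim q_k$.

Everything we need about a single site is in the next result. Put

$$
\gamma_k=\frac{q_k\sqrt L}{\psi_k^2},\qquad r_k(m)=\sqrt{n_k\gamma_k}+\sqrt m\,\Delta\big(sM_k^2\sqrt L+\sqrt{n_k}\,p\gamma_k\big).
$$

**Proposition 1.** *Let Assumptions 1–2 and (C1) hold, and let $B\subset[p]$ be nonrandom with $1\le m=|B|\le s$. Suppose that $\psi_k^2\ge n_k$, $\Delta\sqrt L\to0$ and $r_k(m)\ll\sqrt L$. Then on $\Omega$, outside an event of probability $O(p^{-2})$,*

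$$
\lambda_{\min}\big(\dot\Sigma^{(k)}_{B,B}\big)\gtrsim\frac1{n_k},\qquad \Big\|\big(\dot\Sigma^{(k)}_{B,B}\big)^{-1/2}\big(\hat\beta^{(k)}-\beta-G^{(k)}\xi^{(k)}\big)_B\Big\|\lesssim r_k(m).
$$

*The constants do not depend on $B$ or $k$.*

### 4.2 Theoretical properties of the distributed estimator

The next assumption collects Assumptions 7 and 9 of LHQZ and the two limit conditions in their Theorem 3.

**Assumption 3.** *The quantity $\max_k|\delta_k|$ tends to zero in probability, $\max_kn_k/N\to0$, and*

$$
\min_k\psi_k\gg\max\Big\{N^{-1/2}L^{1/4}\sum_kn_k\sqrt{q_k},\ \Big(\Delta p\sum_kn_kq_k\Big)^{1/2}\Big(\frac{sL}N\Big)^{1/4}\Big\}, \tag{4.1}
$$

$$
s^{3/2}\Delta\sqrt L\,N^{-1/2}\sum_k\sqrt{n_k}\,M_k^2\to0. \tag{4.2}
$$

In (4.1) we place the square root so that the case $K=1$ is Assumption 8 of LHQZ. Extending it over the last factor gives a stronger hypothesis, since (4.2) and Lemma 2 imply $sL\ll N$. Theorem 1 therefore covers both readings. The counterexamples refer to (4.1).

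Two further conditions concern the weights, and two concern the vote. The constant $C_0$ is fixed in (S.2) and depends only on the bound for $\|\xi_i^{(k)}/\sigma_k\|_{\psi_2}$.

**(C2)** *For some constant $C$, with high probability $W_k\preceq C(n_k/N)W$ for all $k$.*

**(C3)** *The quantity $s\sum_k\delta_k^2$ tends to zero in probability.*

**(C4)** *The voting parameters satisfy $(\omega+1)z^2>C_0L$.*

**(C5)** *With high probability, $|\beta_j|\ge(\tilde\Sigma^{(k)}_{j,j})^{1/2}\{z+\sqrt{C_0L/(K-\omega)}\}$ for all $j\in\mathcal A$ and all $k$.*

**Theorem 1.** *Let Assumptions 1–3 and (C1) hold.*

*(i) Under (C4) and (C5), $\mathsf P(\hat{\mathcal A}=\mathcal A)\to1$.*

*(ii) Suppose that $\mathsf P(\hat{\mathcal A}=\mathcal A)\to1$, by (i) or otherwise, and that (C2) and (C3) hold. For fixed $l$ and any nonrandom $D\in\mathbb R^{l\times s}$ with $DD^{\mathrm T}$ positive definite,*

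$$
(DD^{\mathrm T})^{-1/2}D\Big\{\sum_k\big(\dot\Sigma^{(k)}_{\mathcal A,\mathcal A}\big)^{-1}\Big\}^{1/2}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{d}\mathcal N(0,I_l).
$$

**Remark 2.** LHQZ omit the factor $(DD^{\mathrm T})^{-1/2}$, without which the conclusion cannot hold for both $D$ and $2D$. On the other hand, Theorem 1 does not use their restriction $s\lesssim\min_kM_k^{2/3}$, their condition $\alpha<\omega/K$, or their lower bound on the eigenvalues of $\mathsf{Cov}(E_{i,\cdot})$.

**Remark 3.** By Proposition 1, (C2) holds if $\|\dot\Sigma^{(k)}_{\mathcal A,\mathcal A}\|\lesssim1/n_k$ at all sites with high probability. Lemma 2 shows that Assumptions 1–3 force $K\ll L$. Hence (C3) holds if $\max_k|\delta_k|=O_{\mathsf P}\{(sL)^{-1/2}\}$, while (C4) requires $\alpha\to0$. One valid choice is $\omega=\lfloor K/2\rfloor$ and $z^2=2C_0L/K$. For equal sample sizes and standard errors of order $n_k^{-1/2}$, (C5) then asks for signals of the pooled-sample order $\sqrt{L/N}$.

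## 5. Counterexamples

The next result shows that Theorem 1 is not vacuous and that none of the five conditions can be deleted. It does not assert that they are the weakest possible.

**Proposition 2.** *There is a sequence of models satisfying (C1)–(C5) and all hypotheses of Theorems 2 and 3 of LHQZ. For each of (C1)–(C5), there is also a sequence with $s=1$ that satisfies those hypotheses and the other four conditions, and behaves as follows.*

| Condition omitted | Behavior |
|---|---|
| (C1) | $T\to\infty$ in probability. |
| (C2) | $T$ converges in distribution to a three-point law. |
| (C3) | $\limsup\mathsf P(T\le0)<1/2$. |
| (C4) | For fixed $\alpha\in(0,1/2)$, with high probability $\hat{\mathcal A}$ has more than $n_k$ elements, so (3.1) is undefined. |
| (C5) | With high probability $\hat{\mathcal A}=\emptyset$ and $T<0$. |

The last two examples also refute the selection consistency claimed in Theorem 2 of LHQZ. The third reflects the bias from estimated weights that is known in meta-analysis (Lin, 2018). The examples use the freedom that the original hypotheses leave in choosing $\hat\Theta$ and $\hat\sigma_k$. They make no claim about a particular choice such as node-wise regression.

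## 6. Conclusion

Once its hypotheses are corrected, the main theorem of LHQZ follows from a single local expansion, with no distribution theory at the individual sites. The restriction $K\ll\log p$ is inherited from the original assumptions. Allowing more sites would require changing those assumptions, for instance by using the structure of a specific precision matrix estimator.

## Supplementary Materials

Sections S1–S3 contain the complete proof of Theorem 1. Section S4 is needed only for Proposition 2.

### S1. Two elementary lemmas

**Lemma 1.** *Let $\Gamma\in\mathbb R^{a\times d}$ have independent centered rows of sub-Gaussian norm at most $\kappa$. There is an absolute constant $C$ such that, for unit vectors $x,y$ and $t\ge0$,*

$$
\|x^{\mathrm T}\Gamma y\|_{\psi_2}\le C\kappa,\qquad \mathsf P\{\|\Gamma\|>C\kappa(\sqrt a+\sqrt d+t)\}\le2e^{-t^2}.
$$

*Proof.* The first bound is the standard one for independent sub-Gaussian sums (Vershynin, 2012, Lemma 5.9). The second follows by a union bound over $1/4$-nets of the two unit spheres, which give at most $9^{a+d}$ pairs. ∎

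**Lemma 2.** *Assumption 2 implies $1/n_k\le\min\{2\Delta,\ 2/p+4\Delta^2\}$. Assumptions 1–3 imply $K\le N/\min_kn_k\ll L$.*

*Proof.* Let $d=\min(p,2n)$. The leading $d\times d$ block of $GX$ has rank at most $n$, so the same block of $I_p-GX$ fixes a subspace of dimension $d-n$ pointwise. Its squared Frobenius norm gives $d-n\le4n^2\Delta^2$. Thus $1/n\le2\Delta$, and $1/n\le4\Delta^2$ if $p\ge2n$. If $p<2n$, then $1/n<2/p$.

Next, $\psi_k^2\le\sum_j\|\Psi_{\cdot,j}\|^2/q_k\lesssim pL$, whereas (4.1) gives $\psi_k^2\gg N\sqrt L$ and $\psi_k^2\gg\Delta p\sqrt{NL}$. Hence $N/n_k\le2N/p+4N\Delta^2\ll L$. ∎

### S2. Proof of Theorem 1

Write $r_k=r_k(s)$. Term by term, (4.1) and (4.2) give the first relation below, and Lemma 2 then gives the second:

$$
\sum_k\sqrt{n_k/N}\,r_k\to0,\qquad \sum_kr_k\ll\sqrt L. \tag{S.1}
$$

They also give $\psi_k^2\ge n_k$ eventually and $\Delta\sqrt L\to0$. Since $K(p+1)p^{-2}\to0$, with high probability the bounds of Proposition 1 hold at all sites, for $B=\mathcal A$ and for every singleton.

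**Step 1. Voting.** Given the predictors, the variables $(\dot\Sigma^{(k)}_{j,j})^{-1/2}G^{(k)}_{j,\cdot}\xi^{(k)}$, $k\in[K]$, are independent, centered and uniformly sub-Gaussian. Apply Lemma 1 to this $K\times1$ matrix with $t^2=2L$, and take a union bound over $j$. By Proposition 1, (S.1), $K\ll L$ and $\max_k|\delta_k|=o_{\mathsf P}(1)$, there is a constant $C_0$ such that, with high probability,

$$
\max_{j\in[p]}\sum_k\frac{(\hat\beta^{(k)}_j-\beta_j)^2}{\tilde\Sigma^{(k)}_{j,j}}\le C_0L. \tag{S.2}
$$

If a null index were selected, its sum would have $\omega+1$ terms of size at least $z^2$, contrary to (C4) and (S.2). If an active index were missed, then by (C5) its sum would have $K-\omega$ terms exceeding $C_0L/(K-\omega)$, again contrary to (S.2). This proves (i).

**Step 2. Linearization.** Put

$$
V_k=W^{-1/2}W_k(\hat\beta^{(k)}-\beta)_{\mathcal A},\qquad U_k=W^{-1/2}W_kG^{(k)}_{\mathcal A,\cdot}\xi^{(k)},\qquad S_k=W^{-1/2}W_kW^{-1/2}.
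$$

Then $\sum_kS_k=I_s$, and (C2) gives $\|W^{-1/2}W_k^{1/2}\|^2=\|S_k\|\lesssim n_k/N$. Proposition 1 and (S.1) now give $\sum_k\|V_k-U_k\|=o_{\mathsf P}(1)$.

Given the predictors, the $U_k$ are independent and centered, with covariances $S_k$. Therefore $\sum_k\|U_k\|^2$ and $\|\sum_kU_k\|^2$ are both $O_{\mathsf P}(s)$.

Let $\Lambda=\sum_k\delta_kS_k$, so that $\|\Lambda\|\le\max_k|\delta_k|$. On $\{\hat{\mathcal A}=\mathcal A\}$, definition (3.1) reads $(I_s+\Lambda)T=\sum_k(1+\delta_k)V_k$. Equivalently,

$$
(I_s+\Lambda)\Big(T-\sum_kU_k\Big)=\sum_k(1+\delta_k)(V_k-U_k)+\sum_k\delta_kU_k-\Lambda\sum_kU_k .
$$

By Cauchy–Schwarz, the last two terms have norm at most $(\sum_k\delta_k^2)^{1/2}O_{\mathsf P}(\sqrt s)$. Thus (C3) yields $\|T-\sum_kU_k\|=o_{\mathsf P}(1)$.

**Step 3. Normality.** Condition on predictors for which the bound in (C2) holds, and let $u\in\mathbb R^s$ be a unit vector. The variances $v_k=u^{\mathrm T}S_ku$ of the variables $u^{\mathrm T}U_k$ sum to one. Each of these variables is a linear form in $\xi^{(k)}$, so Lemma 1 and $\sigma_k\gtrsim1$ give

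$$
\sum_k\mathsf E(u^{\mathrm T}U_k)^4\lesssim\sum_kv_k^2\le\max_kv_k\lesssim\max_kn_k/N\to0 .
$$

By Lyapunov's theorem, $\sum_ku^{\mathrm T}U_k\xrightarrow{d}\mathcal N(0,1)$ along every sequence of such predictors, and hence unconditionally. Taking $u=D^{\mathrm T}(DD^{\mathrm T})^{-1/2}y$ for unit $y\in\mathbb R^l$, we obtain (ii) from Step 2 and the Cramér–Wold device. ∎

### S3. Proof of Proposition 1

We omit $k$. Let $\Psi^+=\Psi^{\mathrm T}(\Psi\Psi^{\mathrm T})^{-1}$, $b=\Psi^+\phi$ and $\Pi=I_p-\Psi^+\Psi$. Since $\Psi b=\phi$ and $\Psi\Pi=0$,

$$
H\phi=Xb-Eb,\qquad X\Pi=E\Pi. \tag{S.3}
$$

Moreover, $\|b\|^2\le\|\phi\|^2/\psi^2\lesssim\gamma$. The hypothesis $r(m)\ll\sqrt L$ implies

$$
m^{3/2}\Delta M^2\to0,\qquad \sqrt m\,\Delta p/\psi^2\to0. \tag{S.4}
$$

Lemma 2 then gives $m\ll n$ and $L\ll n$. By Lemma 1, outside an event of probability $O(p^{-2})$,

$$
\|E\|\lesssim\sqrt p,\qquad \|E\Pi_{\cdot,B}\|\lesssim\sqrt n,\qquad \|Eb\|\lesssim\sqrt{n\gamma},
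$$

and, for all $j$ and an absolute constant $C_1$,

$$
w_j\le\|X_{\cdot,j}\|/\sqrt n\le C_1M,\qquad |X_{\cdot,j}^{\mathrm T}Q^2\xi|\le n\lambda w_j/2 .
$$

The last bound is obtained conditionally on $X$, using $\|Q^2X_{\cdot,j}\|\le\sqrt n\,w_j$. On $\Omega$ we also have $w_j^2\ge\tau_*$, by taking $x=e_j$ in Assumption 2. The rest of the proof is deterministic.

**Step 1. The lasso error.** Since $X-E$ has rank at most $q$, we have $\|QX\|\le\lambda_{q+1}(X)\le\|E\|$. By (S.3), $\|QH\phi\|\le2\|E\|\|b\|$. As $n\lambda\gtrsim1$,

$$
\zeta:=2\|QH\phi\|^2/(n\lambda)\lesssim p\gamma .
$$

Let $h=\hat\beta^{\rm dec}-\beta$. Compare the lasso objective at $\hat\beta^{\rm dec}$ and at $\beta$, using $|\xi^{\mathrm T}Q^2Xh|\le n\lambda|h|_w/2$ and $(QH\phi)^{\mathrm T}QXh\le\|QH\phi\|^2+\|QXh\|^2/4$. This gives

$$
\frac{h^{\mathrm T}\hat\Sigma h}{2\lambda}+|h_{-\mathcal A}|_w\le3|h_{\mathcal A}|_w+\zeta .
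$$

If $|h_{\mathcal A}|_w\le\zeta$, then $|h|_w\le5\zeta$. Otherwise the right side is at most $4|h_{\mathcal A}|_w$, and $h$ lies in the cone of Assumption 2, since $C_*\sqrt{\tau_*}\ge4C_1$ by Remark 1. In that case

$$
|h_{\mathcal A}|_w^2\lesssim sM^2\|h\|^2\lesssim sM^2\lambda|h_{\mathcal A}|_w,
$$

so $|h|_w\le5|h_{\mathcal A}|_w\lesssim sM^2\lambda$. In both cases,

$$
\|h\|_1\lesssim sM^2\lambda+p\gamma. \tag{S.5}
$$

**Step 2. The variance.** Let $u\in\mathbb R^p$ be a unit vector supported on $B$. Put $\eta=\|u-\Pi u\|$, so that $\eta\le\|\Psi u\|/\psi\le\sqrt{2m}\,M/\psi$. By (S.3),

$$
u^{\mathrm T}GE\Pi u=u^{\mathrm T}GX\Pi u\ge u^{\mathrm T}\Pi u-\Delta\|u\|_1\|\Pi u\|_1\ge1-\eta^2-m\Delta-\Delta\sqrt{mp}\,\eta .
$$

The three subtracted terms tend to zero by (S.4). Indeed, $\eta^2\le2mM^2/n\le4m\Delta M^2$ by Lemma 2, and

$$
\Delta^2mp\,\eta^2\le2(m^{3/2}\Delta M^2)(\sqrt m\,\Delta p/\psi^2).
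$$

Hence $1/2\le\|G^{\mathrm T}u\|\,\|E\Pi u\|\lesssim\sqrt n\,\|G^{\mathrm T}u\|$, which proves the first claim.

**Step 3. The remainder.** The definition of $\hat\beta^{(k)}$ and (S.3) give

$$
\hat\beta^{(k)}-\beta-G\xi=GH\phi+(I_p-GX)h=-GEb+b+(I_p-GX)(h-b). \tag{S.6}
$$

The matrix $\dot\Sigma_{B,B}^{-1/2}G_{B,\cdot}$ has norm $1/\sigma$, and $\|\dot\Sigma_{B,B}^{-1/2}\|\lesssim\sqrt n$ by Step 2. The standardized remainder is therefore at most a constant times

$$
\|Eb\|+\sqrt n\,\|b\|+\sqrt{nm}\,\Delta(\|h\|_1+\|b\|_1).
$$

Finally, (C1) gives $|b_j|\le\|\Psi_{\cdot,j}\|\|\phi\|/\psi^2\lesssim\gamma$, so $\|b\|_1\lesssim p\gamma$. Together with (S.5), this proves the second claim. ∎

### S4. Proof of Proposition 2

**The base model.** Let $n_k=n\to\infty$ through even integers, and take

$$
p=n\lceil\log n\rceil,\qquad K=2\lceil\log\log L\rceil,\qquad \Delta=L^{1/3}/\sqrt n .
$$

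At every site let $q=1$, $\Psi=\sqrt L\,(1,\dots,1)$, $\phi=1$ and $\beta=e_1$. The entries of $H$ and $E$ are independent random signs, and those of $\xi$ are standard normal. Take $M=\sqrt L+1$, $\rho=2/n$, $\hat\sigma=1$, $\omega=K/2$, $\alpha=1/p$, and $\lambda$ a large constant times $\sqrt{L/n}$.

Then $\psi^2=pL$, while the squares of the two terms in (4.1) are $Kn\sqrt L$ and $p\sqrt K L^{5/6}$. So (4.1) holds, and $r_k\lesssim L^{-1/6}$. Apart from Assumption 2, the other hypotheses of Theorems 2 and 3 of LHQZ follow by substitution. We now construct $G$ and verify Assumption 2.

The vector $H=\mathrm{sign}(X_{\cdot,1})$ is a function of $X$. Let $J$ be the $(n/2)\times n$ matrix with orthonormal rows

$$
J_i=(H_{2i-1}e_{2i-1}-H_{2i}e_{2i})^{\mathrm T}/\sqrt2 .
$$

Then $JH=0$, and $JX=JE$ has i.i.d. centered entries of unit variance, bounded by $\sqrt2$. For an $a\times d$ matrix with such entries, all singular values lie within $C\sqrt d+t$ of $\sqrt a$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39).

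Take $d=\lfloor n/\sqrt L\rfloor$. A union bound over $\binom pd=e^{o(n)}$ supports shows that, with high probability at all sites,

$$
\tfrac12\sqrt n\,\|x\|\le\|JXx\|\le\sqrt n\,\|x\|\quad\text{for all $d$-sparse }x.
$$

The same theorem, applied to differences of disjoint pairs of columns of $X$, shows that $X$ has rank $n$. Every $G$ that is a function of $X$ is then admissible, since it arises from $\hat\Theta=nGQ^{-2}(XX^{\mathrm T})^{-1}X$.

Following Candès et al. (2006), split any $x\in\mathbb R^p$ into blocks of $d$ coordinates in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|x\|_1/\sqrt d$. Consequently,

$$
\sqrt n\,\|x\|\le2\|JXx\|+4L^{1/4}\|x\|_1. \tag{S.7}
$$

The right side is the support function of the compact convex set $\{X^{\mathrm T}J^{\mathrm T}y+y':\|y\|\le2,\ \|y'\|_\infty\le4L^{1/4}\}$, which therefore contains $\sqrt n\,e_j$. So there is a vector $a_j$ with

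$$
a_j^{\mathrm T}H=0,\qquad \|a_j\|\le2/\sqrt n,\qquad \|X^{\mathrm T}a_j-e_j\|_\infty\le4L^{1/4}/\sqrt n\ll\Delta .
$$

Choose the shortest such vector, and put $G_{j,\cdot}=a_j^{\mathrm T}$. Let $\theta=\Delta/2$. The bound $\|I_p-GX\|_{\max}\le\Delta$ holds, and it persists if we add to any row either $\theta'J_i$ with $|\theta'|\le\theta$, or $\theta H^{\mathrm T}/(n\sqrt L)$.

For the restricted eigenvalue bound, let $v$ be the leading right singular vector of $X$. The columns of $X$ have norm at most $(\sqrt L+1)\sqrt n$, and $\|X\|\ge(\sqrt L-1)\sqrt{np}$. Hence $|v^{\mathrm T}x|\le\|Xx\|/\|X\|\lesssim\|x\|_1/\sqrt p$. Only the leading singular value is trimmed, and $\|JX\|\le\|E\|\lesssim\sqrt p$. By (S.7),

$$
\|QXx\|\ge\|JX(x-vv^{\mathrm T}x)\|\ge\tfrac12\sqrt n\,\|x\|-CL^{1/4}\|x\|_1 .
$$

On the cone of Assumption 2 we have $\|x\|_1\lesssim\sqrt L\,\|x\|$. That assumption thus holds with $\tau_*=1/5$ and any fixed $C_*$.

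Proposition 1 and $\|a_1\|\le2/\sqrt n$ give $W_k\asymp n$, and $z^2\sim2L$. Hence the base model satisfies (C1)–(C5).

In each modification below, the four retained conditions are checked in the same way. Whenever (C1) holds, $\|S_k\|\le1$ and $\sum_kr_k\to0$ give $\sum_k|V_k-U_k|=o_{\mathsf P}(1)$, even without (C2).

**Omitting (C1).** Take $\phi=L^{1/4}$, and add $\theta H^{\mathrm T}/(n\sqrt L)$ to the first row of every $G$. Steps 1 and 2 of Section S3 do not use (C1), so $W_k\asymp n$ and $\Delta\|h\|_1\ll n^{-1/2}$. In (S.6), however,

$$
GH\phi=\tfrac12L^{1/12}n^{-1/2}e_1 .
$$

The squared standardized biases sum to $O(KL^{1/6})\ll L$ over the sites. Hence (S.2) persists, and $\hat{\mathcal A}=\mathcal A$ with high probability. But $T-\sum_kU_k$ is positive and of order $\sqrt K L^{1/12}$, while $\sum_kU_k=O_{\mathsf P}(1)$.

**Omitting (C2).** Let the entries of $\xi$ be random signs. Add $(\theta/K)J_1$ to the first row of $G$ at site 1, and $\theta J_1$ at the other sites. Since $\|a_1\|\ll\theta/K$, we have $W_1\sim K^2/\theta^2$ and $W_k\sim1/\theta^2$ for $k>1$, so $W_1/W\to1$. Selection is consistent by Theorem 1(i). Hence $T=J_1^{(1)}\xi^{(1)}+o_{\mathsf P}(1)$, and the leading term takes only the values $0$ and $\pm\sqrt2$.

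**Omitting (C3).** Take $\hat\sigma_k^{-2}=1+K^{-1/2}\,\mathrm{sign}(\hat\beta_1^{(k)}-1)$, which is uniformly consistent. Theorem 1(i) applies, and (3.1) gives

$$
(1+\Lambda)T=\sum_kV_k+K^{-1/2}\sum_k|V_k|,\qquad |\Lambda|\le K^{-1/2}.
$$

Given the predictors, the $U_k$ are independent centered normal variables whose variances are of order $1/K$ and sum to one. So the first term converges to $\mathcal N(0,1)$, and with high probability the second exceeds a constant $c>0$. Thus $\mathsf P(T\le0)\le\Phi(-c)+o(1)$.

**Omitting (C4).** Fix $\alpha\in(0,1/2)$. Split $[p]$ into $n/2$ equal groups, and add $\theta J_i$ to the rows of $G$ in group $i$. Every row now has norm $\theta\{1+o(1)\}$.

Call group $i$ *high* if $J_i^{(k)}\xi^{(k)}>z+2$ at all sites. The groups are high independently, each with probability

$$
\pi=\{1-\Phi(z+2)\}^K\ge(\log L)^{-C}.
$$

With high probability, a fraction at least $\pi/2$ of them are high. By Chebyshev's inequality, the expected fraction of indices $j$ with $|a_j^{\mathrm T}\xi|>\theta$ at some site is at most $16KL^{-2/3}\ll\pi$. By Proposition 1, every other null index in a high group receives all $K$ votes. Hence $|\hat{\mathcal A}|\ge p\pi/4>n$ with high probability. Each $\tilde\Sigma^{(k)}$ has rank at most $n$, so the inverses in (3.1) do not exist, whatever the value of $\omega<K$.

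**Omitting (C5).** Take $\beta=N^{-1/2}e_1$. By (S.2) and $W_k\asymp n$, with high probability

$$
\max_j\sum_k(\hat\beta_j^{(k)})^2/\tilde\Sigma_{j,j}^{(k)}\lesssim L\ll(\omega+1)z^2 .
$$

No index is selected, and $T=-(W/N)^{1/2}<0$. ∎
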